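# Consensus DAGs and Optimal Search for Causal Relations under Off-Target Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments are often run to answer specific questions of the form "is $u$ a cause of $v$?", and they often perturb variables other than the intended ones. We study the cost of answering a list of such questions from an essential graph and some known arcs, when every available action has its own cost and intervenes on a random set of vertices. We call this problem *relation search*. For off-target actions, guarantees were previously known only for recovering the whole graph, with competitive ratio $O(\log^4 n)$ against the worst-case verification cost.

We introduce the *consensus DAG*, a candidate graph whose verification breaks up the true graph even when the candidate is wrong. Combined with online gradient descent, it gives a polynomial-time randomized algorithm for relation search with competitive ratio $O(\log(m\omega))\le O(\log n)$. Here $m$ is the number of questions and $\omega$ is the size of the largest undirected clique. The ratio is optimal in both parameters, and every deterministic algorithm has ratio $\Omega(n)$.

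## 1 Introduction

Causal relationships among $n$ variables are commonly modeled by a *directed acyclic graph* (DAG). Observational data generally determine only its *Markov equivalence class* [VP90, AMP97], and interventions are needed to distinguish the members of this class [HB12]. Because interventions are costly, they should be chosen adaptively and sparingly.

An adaptive algorithm is usually compared with the *verification cost*, which is what an experimenter who has guessed the DAG correctly must pay to confirm the guess [CSB22]. Existing guarantees of this kind restrict either the goal or the experiments. Those that allow general costs or imprecise interventions require learning the entire DAG [CS23b, CSU24]. Those for partial goals concern edge orientations and exact interventions of unit cost [CS23a, SZU23]. We remove both restrictions.

**Relation Search.** The input is a list of $m$ ordered pairs $(u,v)$, and the task is to decide for each whether $u$ is an ancestor of $v$. For instance, a biologist may ask which of several regulators act upstream of a disease gene, without needing the pathways in between. When every pair is adjacent, this is the subset search problem of [CS23a]. When the pairs are all the edges, it is full identification. We also allow some arcs to be known in advance, for example from temporal order [Mee95].

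**Off-Target Interventions.** In the model of Choo, Shiragur and Uhler [CSU24], each action has a cost and intervenes on a set drawn from a distribution attached to that action. The model covers gene knockouts that hit unintended genes, vertex-dependent costs, and variables that cannot be manipulated. No algorithm has ratio $o(n)$ against the verification cost of the true DAG, so the benchmark is the largest verification cost in the class. For full identification, [CSU24] achieve ratio $O(\log^4 n)$ against this benchmark.

**Contributions.** We determine the competitive ratio of relation search under off-target interventions, assuming causal sufficiency and noiseless outcomes.

- We give a polynomial-time randomized algorithm with ratio $O(\log(m\omega))$, for arbitrary actions, costs, questions and known arcs.
- We prove a matching lower bound. We also show that the ratio becomes polynomial if the algorithm is deterministic, or if it knows only the probability that each action cuts each edge.

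Earlier algorithms make progress by intervening on a clique separator or cutting its edges. With a partial goal and general actions, this can cost arbitrarily more than answering the questions. The benchmark pays only for splitting certain vertex sets *somewhere*, and the available actions decide where. We construct a candidate DAG for which every such split is useful on average over a given belief about the truth. A no-regret procedure then removes the need for a belief.

**Organization.** Section 2 gives definitions and background, and Section 3 states the results. Section 4 constructs consensus DAGs, and Section 5 applies them to relation search. Section 6 proves the lower bounds on the ratio. The appendices contain all remaining proofs.

## 2 Preliminaries and Related Work

### 2.1 Basic Graph Definitions

We identify a vertex set with the subgraph it induces. For a set $C$, let $N(C)$ be the set of vertices outside $C$ that have a neighbor in $C$, and let $N[v]=N(\{v\})\cup\{v\}$. A vertex is *complete* to a set if it is adjacent to every member. A path or cycle is *chordless* if no two nonconsecutive vertices on it are adjacent. A graph is *chordal* if it has no chordless cycle of length at least four. The following fact is standard.

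**Lemma 1.** *In a chordal graph, if $D$ is a nonempty connected set and $K\subseteq N(D)$ is a clique, then some vertex of $D$ is complete to $K$.*

We write $\mathrm{Pa}(v)$ for the parents of $v$ in a DAG. A *v-structure* is a triple $a\to b\leftarrow c$ with $a,c$ nonadjacent, and a DAG without one is *moral*.

### 2.2 Graphical Concepts in Causal Models

Let $G^*$ be the true DAG and $[G^*]$ its Markov equivalence class. The *essential graph* directs the edges on which all members of $[G^*]$ agree. The connected components of its undirected edges are its *chain components*. Let $\omega$ be the largest clique size in a chain component; we may assume $\omega\ge2$. We use three published facts.

- **(F1)** Two DAGs are Markov equivalent exactly when they have the same adjacencies and v-structures [VP90].
- **(F2)** Chain components are chordal, and no directed edge of the essential graph has both ends in the same chain component [AMP97].
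- **(F3)** Given the essential graph and a set of arcs contained in some member of $[G^*]$, the arcs shared by all members containing that set can be computed in polynomial time [Mee95].

A *version space* $\mathcal V$ consists of all members of $[G^*]$ that contain a given set of arcs of $G^*$. An arc shared by all of $\mathcal V$ is *forced*, and every other edge is *free*. The connected components of the graph of free edges are called *buckets* [Per20]. We regard a bucket as an induced subgraph, so it may contain forced arcs.

Each bucket lies in a chain component. By (F1) and (F2), it is chordal and contains no v-structure. An orientation of a bucket is *admissible* if it is acyclic, is moral, and contains the forced arcs of the bucket.

**Definition 2 (Module).** A nonempty vertex set $X$ is a *module* of a DAG if $\mathrm{Pa}(x)\setminus X$ is the same for all $x\in X$. We denote this common set by $\mathrm{Pa}(X)$.

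The next lemma collects structural properties that are known in other forms; see [Per20, FZLH22]. Appendix A proves all lemmas of this section.

**Lemma 3 (Buckets).** *Let $H$ be a bucket of $\mathcal V$ and let $G\in\mathcal V$.*

1. *$H$ is a module of $G$.*
2. *Let $W\subseteq H$ be a module of $G$. Replacing $G[W]$ by any acyclic moral orientation of $W$ that contains its forced arcs gives a DAG in $\mathcal V$.*
3. *If $z\to y$ is forced and $z,y\in H$, then $N[y]\subseteq N[z]$ within $H$. Consequently, the forced arcs of $H$ form a strict partial order, which we call the forced order.*

### 2.3 Interventions and Verification Cost

There are $k$ actions. Action $i$ costs $w_i>0$ and intervenes on a set $I$ drawn afresh from a distribution $\mathcal D_i$. As in [CSU24], we observe $I$ and the direction of every edge that $I$ *cuts*, meaning every edge with exactly one end in $I$.

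We say that $I$ *splits* $W$ if both $W\cap I$ and $W\setminus I$ are nonempty, and we write
$$c_i(W)=\Pr_{I\sim\mathcal D_i}[I\text{ splits }W].$$
Our algorithm needs to evaluate these probabilities. This takes polynomial time if, for example, each $\mathcal D_i$ is listed explicitly or is a product distribution.

The known arcs define the initial version space $\mathcal V_0$, which shrinks as directions are observed. Let $Q$ be a set of $m$ *questions* $(u,v)$ with $u\ne v$, each asking whether $u$ is an ancestor of $v$. A question is *open* while both answers occur in the version space.

For $G\in\mathcal V_0$, let $\nu(G,Q)$ be the infimum expected cost of an adaptive policy that starts from $\mathcal V_0$ and leaves no question open when the truth is $G$. The policy may depend on $G$. Following [CS23b, CSU24], the benchmark is
$$\nu^{\max}=\max_{G\in\mathcal V_0}\nu(G,Q),$$
which we assume is finite. Every search algorithm has expected cost at least $\nu^{\max}$ on some DAG in $\mathcal V_0$.

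An ancestor question depends only on the edges at $u$. This is the critical set observation of Fang and He [FH20].

**Lemma 4 (Critical set).** *For each question $(u,v)$, one can compute in polynomial time a set $S_{uv}$ of neighbors of $u$ such that, in every DAG of $[G^*]$, $u$ is an ancestor of $v$ if and only if $u$ has a child in $S_{uv}$. If $u$ and $v$ are adjacent, then $S_{uv}=\{v\}$.*

Suppose $(u,v)$ is open. Let $F$ be the set of vertices in $S_{uv}$ joined to $u$ by a free edge. Since the answer "no" is possible, the other members of $S_{uv}$ are forced parents of $u$. For the same reason $F\cup\{u\}$ is a clique, because buckets contain no v-structure. Since the answer "yes" is possible, $F\neq\varnothing$.

**Definition 5 (Items).** Each open question $(u,v)$ contributes an *item* $a=(u,v,s)$ for every $s\in F$. The item belongs to the bucket of $u$. It has an edge $e_a=\{u,s\}$ and a clique $A_a=F\cup\{u\}$. A module $X$ of an admissible orientation of that bucket *retains* $a$ if
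$$e_a\subseteq X\qquad\text{and}\qquad A_a\subseteq X\cup\mathrm{Pa}(X).$$

Items can only disappear as the version space shrinks, and the search is finished when none remain. Their initial number $M$ is at most $m\omega$. If all pairs in $Q$ are adjacent, then $M\le m$.

## 3 Results

Our main tool is a batch of actions that breaks up all buckets simultaneously and costs no more than the benchmark. Throughout, $\eta=1/1000$. Running times exclude carrying out the actions.

**Theorem 6 (Separating batch).** *For any version space $\mathcal V\subseteq\mathcal V_0$, Algorithm 2 selects in polynomial time a random batch of actions of expected cost at most $\nu^{\max}$. For each bucket $H$ with $t\ge1$ items, with probability at least $1/50$, every bucket inside $H$ after the batch has fewer than $(1-\eta)t$ items.*

**Relation Search.** The cost bound rests on a linear program. For a family $\mathcal W$ of vertex sets, let
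$$\mathrm{LP}(\mathcal W)=\min\Big\{\sum_i w_ix_i\ :\ x\ge0,\ \ \sum_i c_i(W)x_i\ge1\ \text{ for all }W\in\mathcal W\Big\}.$$
This is the stochastic covering relaxation of Goemans and Vondrák [GV06]. It was applied to edges in [CSU24], and we apply it to modules.

**Lemma 7 (Lower bound).** *Fix an admissible orientation of each bucket of $\mathcal V\subseteq\mathcal V_0$. If every $W\in\mathcal W$ is a module of one of these orientations and retains some item, then $\mathrm{LP}(\mathcal W)\le\nu^{\max}$.*

Repeating the separating batch gives our main result.

**Theorem 8 (Upper bound).** *There is a randomized algorithm, running in expected polynomial time, that answers all questions in $Q$ at expected cost*
$$O(\log(m\omega))\cdot\nu^{\max}$$
*for every $G^*\in\mathcal V_0$. With probability at least $1-\delta$, it uses $O(\log(m\omega/\delta))$ batches. If all pairs in $Q$ are adjacent, $m\omega$ can be replaced by $2m$.*

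To our knowledge, this is the first polylogarithmic ratio under off-target interventions for ancestor questions, for a subset of edges, or with background knowledge. The benchmark accounts for both the questions and the knowledge. It can be arbitrarily smaller than the cost of verifying the whole DAG.

The theorem also improves published bounds in its special cases. For full identification it gives $O(\log n)$, compared with $O(\log^4 n)$ for off-target actions [CSU24] and the deterministic $O(\log^2 n)$ for weighted single-vertex interventions [CS23b]. It covers weighted subset search, whose approximability was left open in [SZU23]. For single-vertex interventions of unit cost, the $O(\log n\log\omega)$ subset search ratio of [SZU23] holds against the smaller benchmark $\nu(G^*,Q)$. No such guarantee is possible with general costs [CS23b].

**Optimality.** The last theorem shows that the ratio is tight and that the resources used by the algorithm are needed.

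**Theorem 9 (Limits on the ratio).** *The following hold with unit costs and no known arcs, regardless of running time.*

1. *For all $m\ge1$ and $\omega\ge2$, every algorithm has ratio $\Omega(\log(m\omega))$ on some instance with at most $m$ questions and cliques of size at most $\omega$.*
2. *Every deterministic algorithm has ratio at least $n-2$ on some instance with one question.*
3. *Every algorithm whose only prior information about the distributions $\mathcal D_i$ is the probabilities $c_i(e)$ for edges $e$ has ratio $\Omega(\sqrt n)$.*

Part 3 separates relation search from full identification, where edge probabilities suffice for a polylogarithmic ratio [CSU24].

## 4 Algorithm for Consensus DAG

Fix a bucket $H$ with $t\ge1$ items. In Section 4.1, parents and neighborhoods are taken within $H$. A module is *heavy* if it retains at least $(1-\eta)t$ items. Our aim is to split every heavy module of the unknown orientation $G^*[H]$.

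### 4.1 Existence of a Consensus DAG

**Lemma 10 (Properties of modules).** *Let $X$ be a module of an admissible orientation $G$ of $H$, and let $B=X\cup\mathrm{Pa}(X)$.*

1. *Each vertex of $\mathrm{Pa}(X)$ is adjacent to all other vertices of $B$.*
2. *Every chordless path with both ends in $B$ lies in $B$.*
3. *Both $\mathrm{Pa}(X)$ and $B$ are closed under taking forced parents.*
4. *The parent sets of the heavy modules of $G$ are totally ordered by inclusion.*

Since $H$ is itself heavy, part 4 shows that $G$ has a heavy module $X_G$ whose parent set $P_G$ contains the parent set of every heavy module.

We describe a belief about $G$ by a point $\theta=(q,p)$ in the cube $\Theta=[0,1]^{E(H)}\times[0,1]^{V(H)}$. For each edge $\{y,z\}$, one of $q(y,z)$ and $q(z,y)$ is a coordinate, and the other is defined by $q(y,z)+q(z,y)=1$. We also set $q(y,y)=1$. An admissible orientation $G$ corresponds to the point $\theta_G$ with
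$$q(y,z)=\mathbf 1[y\to z\text{ in }G]\quad(y\neq z),\qquad p(y)=\mathbf 1[y\in P_G].$$

Given a belief, we place the vertices of $H$ one at a time. The following lemma chooses the next vertex. It is a constrained form of the clique separator theorem of Gilbert, Rose and Edenbrandt [GRE84].

**Lemma 11 (Constrained separator).** *Let $C\subseteq H$ be connected, suppose $N(C)$ is a clique, and let $\mu$ be a probability distribution on $C$. Call a vertex of $C$ available if it is complete to $N(C)$. In polynomial time one can find either*

- *(i) a clique $K$ of available vertices such that every component of $C\setminus K$ has mass at most $1/2$; or*
- *(ii) an available vertex $y_0$, a set $D\subseteq C$ with $\mu(D)>1/2$, and a vertex $b\in N(C)$ with no neighbor in $D$, such that each vertex of $D$ is joined to $b$ by a chordless path through $y_0$.*

Along with the orientation, Algorithm 1 produces affine functions of $\theta=(q,p)$, which we call *scores*. The score $f_y$ measures the progress guaranteed by separating $y$ from a heavy module.

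---

**Algorithm 1:** $\mathrm{Consensus}(H,\hat\theta)$, where $\hat\theta=(\hat q,\hat p)\in\Theta$.

1. Call $y$ *early* if $\hat p(y')>1/10$ for some $y'$ that equals $y$ or is a forced child of $y$. Start with $P=\varnothing$. While some early vertex outside $P$ is complete to $P$, add to $P$ one that is minimal among such vertices in the forced order. Place the vertices of $P$ first, in the order added.
2. *Keep* item $a$ if $e_a\cap P=\varnothing$ and $A_a\cup P$ is a clique. Otherwise *drop* it. For a dropped item, choose $y\in P$ that lies in $e_a$ or has a non-neighbor in $A_a\setminus\{y\}$. Let $y'$ witness that $y$ is early, and set $f_a(\theta)=p(y')/2$.
3. While unplaced vertices remain, take a connected component $C$ of them. Let $T(C)$ be the set of kept items with $A_a\cap C\ne\varnothing$.
   - **(a)** If $T(C)=\varnothing$, let $y_0$ be any available vertex, set $h=0$, and go to (e).
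   - **(b)** Fix a vertex of $A_a\cap C$ for each $a\in T(C)$. Let $\mu$ be the distribution of this vertex for uniform $a\in T(C)$, and apply Lemma 11.
   - **(c)** In case (i), consider every pair $v,v'\in C$ that does not lie in a common component of $C\setminus K$. Fix a shortest $v$–$v'$ path in $C$ and a vertex $\kappa(v,v')\in K$ on it. Let $\rho(z)$ be the probability that $\kappa(v,v')$ is defined and equals $z$, for independent $v,v'\sim\mu$. Choose $y_0\in K$ maximizing $\sum_{z\in K}\rho(z)\hat q(y_0,z)$, and set
   $$h(\theta)=\tfrac12\sum_{z\in K}\rho(z)\big(q(y_0,z)-p(z)\big).$$
   - **(d)** In case (ii), take $y_0$ and $b$ from the lemma and set $h=h_b$.
   - **(e)** Let $y$ be minimal in the forced order among $y_0$ and its forced parents in $C$. Place $y$ next. Set $C_y=C$, $h_y=h$, and $f_y(\theta)=h_y(\theta)-p(y)/2$.
4. Let $\hat G$ direct every edge from its earlier end to its later end. For each kept item, set $W_a=\{y\notin P: a\in T(C_y)\}$.

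---

We call $\hat G$ the *consensus DAG* of $\hat\theta$. Step 3(c) uses a principle from the Meek separators of Shiragur, Zhang and Uhler [SZU23]: the hidden order on a balanced clique separator determines which of its vertices break up the graph. The choice of $y_0$ is the usual averaging argument for fractional tournaments, as in [AD17]. Verifying a consensus hypothesis is also classical in query learning [Heg95]. There the ratio is logarithmic in the number of hypotheses, which here can be $n!$.

**Lemma 12 (Consensus DAG).** *For every $\hat\theta\in\Theta$, Algorithm 1 is well defined, runs in polynomial time, and has the following properties.*

1. *$\hat G$ is admissible. For every kept item $a$, the set $W_a$ is a module of $\hat G$ that retains $a$.*
2. *Each score $f_a$ of a dropped item, and each score $f_y$ with $y\in\bigcup_aW_a$, is at least $1/20$ at $\hat\theta$. It is at most $1/2$ on $\Theta$, and its gradient has Euclidean norm at most $3/2$.*
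3. *For every admissible $G$ and every heavy module $X$ of $G$,*
$$\sum_{a\text{ dropped}}f_a(\theta_G)+\sum_{a\text{ kept}}\max\big(\{0\}\cup\{f_y(\theta_G):y\in W_a\setminus X\}\big)\ \le\ 0.008\,t .$$

**Proof Sketch.** Let $B=X\cup\mathrm{Pa}(X)$. In case (i), if $y_0\notin B$, then $X$ contains no child of $y_0$ in $K$. A large score then means that many chordless paths leave $B$, so $X$ loses many items of $T(C)$. In case (ii), if $y_0\notin B$, then either $b\notin B$ or $B$ misses all of $D$. The function $h_b$ can therefore be inherited with no loss, which matters because inheritance may be repeated many times. Thus a large score outside $X$ certifies that $X$ loses a large fraction of some $T(C)$. These sets are nested or disjoint, so a maximal inequality bounds the total. Appendix B gives the full proof.

### 4.2 Gradient Descent Algorithm

Scores are large at the belief $\hat\theta$, but small on average at the truth whenever a heavy module stays unsplit. A no-regret sequence of beliefs cannot keep such a gap for long. This is the standard use of online learning to solve a game [FS99], and it requires no experiments.

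For $x\in\mathbb R^k_{\ge0}$, an *$x$-batch* performs each action $i$ an independent $\mathrm{Poisson}(x_i)$ number of times. By Poisson thinning, no intervention in the batch splits $W$ with probability
$$U_x(W)=\exp\Big(-\sum_i x_ic_i(W)\Big).\tag{1}$$

Given $x$ and an output of Algorithm 1 on $H$, define a loss function as follows. Draw an $x$-batch. Independently draw a uniform item $(u,v,s)$ of $H$ and set $r=u$. Assign an affine function $g_a$ to each item $a$ of $H$:

- If $a$ is dropped, $g_a=f_a$.
- If $a$ is kept, $g_a=f_y$, where $y$ is the first-placed vertex of $W_a$ such that the batch splits $\{r,y\}$. If there is no such vertex, $g_a=0$.

The loss is the affine function
$$\ell(\theta)=\mathbb E\Big[\frac1t\sum_a g_a(\theta)\Big].\tag{2}$$
It can be computed from (1). If $W_a=\{y_1,y_2,\dots\}$ in order of placement, then given $r$, the vertex $y_d$ is selected with probability
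$$U_x(\{r,y_1,\dots,y_{d-1}\})-U_x(\{r,y_1,\dots,y_d\}).$$
We round the coefficients to a common grid, obtaining an affine function $\tilde\ell$ with $|\tilde\ell-\ell|\le0.001$ on $\Theta$. By Lemma 12(2), $\|\nabla\tilde\ell\|\le2$.

---

**Algorithm 2:** $\mathrm{SeparatingBatch}(\mathcal V)$.

1. Set $J=40000n^2$ and $\alpha=1/400$. For each bucket $H$ with items, let $\theta_H^1$ be the center of its cube.
2. For $j=1,\dots,J$:
   - Run $\mathrm{Consensus}(H,\theta^j_H)$ for each such $H$. Let $\mathcal W^j$ consist of the sets $W_a$ from all these runs.
   - Compute an optimal solution $x^j$ of $\mathrm{LP}(\mathcal W^j)$.
   - For each such $H$, let $\ell^j_H$ be the loss (2) for $x^j$. Obtain $\theta_H^{j+1}$ by clipping the coordinates of $\theta^j_H-\alpha\nabla\tilde\ell^j_H$ to $[0,1]$.
3. Choose $j\in\{1,\dots,J\}$ uniformly and perform an $x^j$-batch.

---

**Proof of Theorem 6.** There are polynomially many iterations, each taking polynomial time. By Lemmas 7 and 12(1), every $x^j$ has cost at most $\nu^{\max}$. This bounds the expected cost of the batch.

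Fix $H$, omit it from the notation, and let $G=G^*[H]$. Step 2 is deterministic. Let $\pi_j$ be the probability that, after an $x^j$-batch, every bucket inside $H$ has fewer than $(1-\eta)t$ items.

*Loss at the belief.* By (1), each $W_a$ is split with probability at least $1-1/e$. When it is split, so is $\{r,y\}$ for some $y\in W_a$, whatever $r$ is. Lemma 12(2) gives
$$\ell^j(\theta^j)\ge(1-1/e)/20>0.0316.\tag{3}$$

*Loss at the truth.* Consider an outcome of the batch after which some bucket $X\subseteq H$ has at least $(1-\eta)t$ items. By Lemma 3(1) for the new version space, $X$ is a module of $G$.

Let $a=(u,v,s)$ be an item of $X$, with $A_a$ as defined before the batch. Then $e_a\subseteq X$. The question $(u,v)$ is still open, so each vertex of $A_a\setminus\{u\}$ is now a forced parent of $u$ or is joined to $u$ by a free edge. Hence $A_a\subseteq X\cup\mathrm{Pa}(X)$. So $X$ retains all its items and is heavy.

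The batch does not split $X$, because $X$ is connected by free edges and every cut edge becomes forced. With probability at least $1-\eta$, we have $r\in X$. Every vertex $y$ selected in the definition of $g_a$ then lies outside $X$, and Lemma 12(3) gives $\frac1t\sum_ag_a(\theta_G)\le0.008$. In all other cases this average is at most $1/2$. Therefore
$$\ell^j(\theta_G)\le\frac{\pi_j}2+\frac\eta2+0.008=\frac{\pi_j}2+0.0085.\tag{4}$$

*Regret.* We follow the analysis of [Zin03]. Clipping does not increase the distance to $\theta_G$, so
$$\|\theta^{j+1}-\theta_G\|^2\le\|\theta^j-\theta_G\|^2-2\alpha\big(\tilde\ell^j(\theta^j)-\tilde\ell^j(\theta_G)\big)+4\alpha^2 .$$
The cube has dimension at most $n^2$. Summing over $j$ and accounting for rounding gives
$$\frac1J\sum_j\big(\ell^j(\theta^j)-\ell^j(\theta_G)\big)\le\frac{n^2}{2\alpha J}+2\alpha+0.002=0.012 .$$
Together with (3) and (4), this yields
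$$\frac1J\sum_j\pi_j\ge2\,(0.0316-0.012-0.0085)>\frac1{50}.\qquad\square$$

## 5 Algorithm for Relation Search

---

**Algorithm 3:** Adaptive relation search.

1. Compute the sets $S_{uv}$ and set $\mathcal V=\mathcal V_0$.
2. While some question is open, run $\mathrm{SeparatingBatch}(\mathcal V)$ and update $\mathcal V$.
3. Answer "yes" to $(u,v)$ exactly when some $s\in S_{uv}$ is not a forced parent of $u$.

---

We now prove Theorem 8.

*Correctness.* By Lemma 4, the test in step 3 holds exactly when "yes" is possible. Once the question is no longer open, this test gives the true answer.

We store $\mathcal V$ through its forced arcs, using (F3). To test whether "no" is possible, tentatively add the arcs $s\to u$ for $s\in S_{uv}$ one at a time, recomputing the forced arcs after each. The answer "no" is possible exactly when none of the opposite arcs is forced at any point. Thus open questions and items can be computed in polynomial time.

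*Competitive Ratio.* Let $\Phi=\sum_Ht(H)^2$, where $t(H)$ is the number of items in bucket $H$. Initially $\Phi\le M^2$, and $\Phi\ge1$ until the algorithm stops.

The buckets that replace $H$ after a batch have at most $t(H)$ items in total. They contribute at most $t(H)^2$ to $\Phi$, and at most $(1-\eta)t(H)^2$ on the event of Theorem 6. Each batch therefore multiplies $\Phi$ by at most $1-\gamma$ in conditional expectation, where $\gamma=\eta/50$. If $R$ is the number of batches, Markov's inequality gives
$$\Pr[R>j]\le M^2(1-\gamma)^j .$$
This proves the bound on the number of batches, and shows that $\mathbb E[R]=O(\log(M+1))$. Given the history, each batch has expected cost at most $\nu^{\max}$. The total expected cost is thus at most $\mathbb E[R]\cdot\nu^{\max}$. Finally, $M\le m\omega$ in general and $M\le m$ for adjacent pairs. $\square$

## 6 Lower Bounds on the Competitive Ratio

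We prove Theorem 9 with three instances. Each has a fully undirected essential graph, so all its DAGs are moral.

**Path.** This instance is from [CSB22]. Take a path with $m$ edges, ask for the direction of every edge, and allow all single-vertex interventions. The $m+1$ DAGs correspond to the choices of a root and have distinct answers. Intervening on the root determines the DAG, so $\nu^{\max}=1$. An intervention has at most three outcomes. For a uniform root, every algorithm therefore needs at least $\log_3(m+1)$ interventions in expectation.

**Clique.** Take a clique $S$ of size $d=\omega-1$ and two nonadjacent vertices $u,v$ that are complete to $S$. The only question is $(u,v)$, and the actions are the single-vertex interventions on $S$.

If $u$ has a child $s$, intervening on $s$ reveals $u\to s\to v$. Otherwise, intervening on the last vertex of $S$ shows by acyclicity that $u$ has no child. Hence $\nu^{\max}=1$.

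Now let $u$ and $v$ be sinks, and let $s^*$ be the last vertex of $S$. Reversing only the arc $s^*\to u$ gives an equivalent DAG with the opposite answer. Every algorithm must therefore intervene on $s^*$.

Against a deterministic algorithm, declare each newly queried vertex to precede all unqueried vertices of $S$, as in the clique adversary of [CS23a]. This forces $d=n-2$ interventions and proves part 2.

Against a randomized algorithm, order $S$ uniformly at random. Call a vertex a *candidate* if it follows every vertex queried so far. Given the history, the order of the candidates is uniform. Querying a non-candidate leaves their number unchanged. Querying one of $j$ candidates leaves a uniform number in $\{0,\dots,j-1\}$. By induction, reaching zero takes at least $1+\frac12+\dots+\frac1d\ge\ln\omega$ queries in expectation. The larger of this bound and the path bound proves part 1.

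**Spider.** Take $L\ge4$ paths, called legs, with $L$ edges each and a common center, so that $n=L^2+1$. Ask for the directions of the $L$ leaf edges. There is one action for intervening on each leaf, and there are $L$ further actions:

- One is *good*. It picks $d\in\{1,\dots,L\}$ uniformly and intervenes on all vertices at distance at least $d$ from the center.
- Each of the others intervenes, with probability $1/L$, on all vertices at odd distance from the center. Otherwise it intervenes on $\varnothing$.

Each of these $L$ actions cuts each edge with probability $1/L$, so edge probabilities do not identify the good one. The good action cuts one edge in every leg. This orients the leaf edge of every leg, except possibly one that contains the root away from the center. Hence $\nu^{\max}\le2$.

Let the root be the center and let the index of the good action be uniform. Compare the first $\lfloor L/4\rfloor$ steps of the algorithm with a fictitious run in which every non-leaf action returns $\varnothing$. The fictitious run is independent of the good index, so it uses that index with probability at most $1/4$. The probability that another non-leaf action returns a nonempty set in these steps is also at most $1/4$.

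With probability at least $1/2$, the two runs therefore agree. Some leaf is then untouched and could still be the root, so its question is open. The expected cost is at least $L/8$, which proves part 3. $\square$

## 7 Discussion

We showed that any list of ancestor questions can be answered within a factor $O(\log(m\omega))$ of the worst-case verification cost, and that this factor is optimal. The guarantee holds for arbitrary stochastic actions, costs and known arcs. The construction of the consensus DAG uses only the graph, the questions and a belief. The actions enter only through their costs and split probabilities.

**Limitations and Future Work.** We assume causal sufficiency, exact orientation of cut edges, observed intervention targets and known split probabilities. The constants are large and have not been optimized, so a practical version would need further work. It also remains open whether a $1-\varepsilon$ fraction of the questions about edges can always be answered at cost $O(\log(1/\varepsilon))\cdot\nu^{\max}$, independently of $m$.

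## Appendix A: Remaining Proofs for Preliminaries

### A.1 Proof for Lemma 1

In a chordal graph, a vertex off a chordless path that is adjacent to both ends is adjacent to the whole path. Otherwise two of its successive neighbors on the path would close a chordless cycle of length at least four.

Choose $z\in D$ with the most neighbors in $K$, and suppose it is not adjacent to $b\in K$. Take a shortest path in $D$ from $z$ to a neighbor $z'$ of $b$, and append $b$. The resulting path is chordless. Every neighbor of $z$ in $K$ is adjacent to both ends, and hence to $z'$. So $z'$ has more neighbors in $K$ than $z$, a contradiction. $\square$

### A.2 Proof for Lemma 3

*Part 1.* Every edge leaving $H$ is forced. Let $z\to x$ with $z\notin H$ and $x\in H$, and let $\{x,x'\}$ be a free edge. If $z$ and $x'$ were nonadjacent, some DAG in $\mathcal V$ would have the v-structure $z\to x\leftarrow x'$, and $x'\to x$ would be forced. So they are adjacent. A forced arc $x'\to z$ would force $x'\to x$ by acyclicity. Hence $z\to x'$. Since $H$ is connected by free edges, $z$ is a parent of every vertex of $H$.

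*Part 2.* Suppose the new orientation has a directed cycle. The cycle must leave $W$ at some vertex $x$ and next re-enter $W$ from some $z\in\mathrm{Pa}(W)$. Its segment from $x$ to $z$, together with $z\to x$, is a directed cycle in $G$. This is impossible.

Vertices outside $W$ keep their parents. Both before and after the replacement, two nonadjacent parents of a vertex in $W$ must both lie in $\mathrm{Pa}(W)$. So the v-structures are unchanged. The forced arcs are also preserved, and the claim follows from (F1).

*Part 3.* Work within $H$. Suppose $x$ is adjacent to $y$ and $x\notin N[z]$. Let $D$ be the component of $H\setminus N[z]$ containing $x$, and consider any DAG in $\mathcal V$.

For $d\in D$, the vertex $z$ followed by a shortest $y$–$d$ path in $D\cup\{y\}$ is a chordless path. It begins with $z\to y$ and has no v-structure, so it is directed. Thus $z$ is an ancestor of every vertex of $D$.

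Let $\{d,s\}$ be an edge with $d\in D$ and $s\in H\setminus D$. Then $s$ is adjacent to $z$. If $d\to s$, morality gives $s\to z$, which closes a directed cycle. Hence $s\to d$ in every DAG of $\mathcal V$. No free edge leaves $D$, which contradicts the connectivity of $H$ by free edges.

Finally, if $z\to y$ and $y\to x$ are forced within $H$, then $z$ and $x$ are adjacent, and acyclicity forces $z\to x$. $\square$

### A.3 Proof for Lemma 4

For adjacent vertices the claim follows from acyclicity. Otherwise, call a walk *straight* if, for any three consecutive vertices $a,b,c$ on it, $a$ and $c$ are distinct and nonadjacent and the triple is not a v-structure. By (F1), this depends only on $[G^*]$. Let $S_{uv}$ be the set of second vertices of straight walks from $u$ to $v$. It can be computed by a reachability search over ordered pairs of adjacent vertices.

If the first edge of a straight walk points forward, then all its edges do. Conversely, a shortest directed path from $u$ to $v$ is chordless, and hence straight. $\square$

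## Appendix B: Remaining Proofs for Consensus DAG

### B.1 Proof for Lemma 10

*Part 1.* Every vertex of $\mathrm{Pa}(X)$ is complete to $X$ by definition, and $\mathrm{Pa}(X)$ is a clique by morality.

*Part 2.* Otherwise some chordless path has both ends in $B$ and a nonempty interior outside $B$. Its ends are nonadjacent, so both lie in $X$ by part 1. Their neighbors on the path are not in $\mathrm{Pa}(X)$, so both end edges point into the interior. The path then contains a v-structure, a contradiction.

*Part 3.* Let $z\to y$ be forced. If $y\in X$, then $z\in B$ by definition. If $y\in\mathrm{Pa}(X)$, then $z\notin X$, because $y$ is a parent of every vertex of $X$. By Lemma 3(3), $z$ is complete to $X$. Acyclicity then gives $z\in\mathrm{Pa}(X)$.

*Part 4.* Two heavy modules $X,X'$ retain a common item, so they share a vertex $x$. Suppose $z\in\mathrm{Pa}(X)\setminus\mathrm{Pa}(X')$ and $z'\in\mathrm{Pa}(X')\setminus\mathrm{Pa}(X)$. Both are parents of $x$, so $z\in X'$ and $z'\in X$. Then $z'\to z$ and $z\to z'$, which is impossible. $\square$

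### B.2 Proof for Lemma 11

Maintain a clique $K$ of available vertices, initially empty. If no component of $C\setminus K$ has mass above $1/2$, return case (i). Otherwise let $D$ be the unique such component.

Suppose some $b\in N(C)$ has no neighbor in $D$. Then $D\ne C$. Since $C$ is connected, some $y_0\in K$ has a neighbor in $D$. For any $d\in D$, the vertex $b$ followed by a shortest $y_0$–$d$ path in $D\cup\{y_0\}$ is a chordless path. Return case (ii).

Otherwise let $K'=K\cap N(D)$. The set $N(C)\cup K'$ is a clique contained in $N(D)$. By Lemma 1, some $z\in D$ is complete to it. Replace $K$ by $K'\cup\{z\}$, which is again a clique of available vertices, and repeat.

The set $D$ is a component of $C\setminus K'$, so any new component of mass above $1/2$ lies in $D\setminus\{z\}$. The process therefore stops after at most $|C|$ replacements. $\square$

### B.3 Proof for Lemma 12

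**The prefix $P$.** Let $y\notin P$ be early and complete to the current $P$. By Lemma 3(3), any forced parent of $y$ outside $P$ is also early and complete to $P$. So the vertex added in step 1 has all its forced parents already in $P$. When step 1 ends, $P$ is a clique and
$$\hat p(y)\le1/10\quad\text{for every }y\notin P\text{ that is complete to }P.\tag{5}$$
For a dropped item, the vertex $y$ in step 2 exists because $A_a$ and $P$ are both cliques.

**The sets $C_y$.** Every component $C$ of the unplaced vertices has a clique as its neighborhood. Initially this holds because $N(C)\subseteq P$. Suppose it holds for $C$. Lemma 1 or Lemma 11 then supplies an available $y_0$, and the vertex $y$ of step 3(e) is also available by Lemma 3(3). Every component of $C\setminus\{y\}$ has its neighborhood inside the clique $N(C)\cup\{y\}$, so the property persists.

Say that $y'$ is *above* $y$ if $C_{y'}\supsetneq C_y$. The same induction shows that every vertex of $N(C_y)\setminus P$ is above $y$. Two sets $C_y,C_{y'}$ are either nested, or disjoint with no edge between them. In the second case $T(C_y)\cap T(C_{y'})=\varnothing$, because each $A_a$ is a clique.

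Suppose $T(C)\ne\varnothing$. By the definition of a kept item, every vertex in the support of $\mu$ is complete to $P$. In particular,
$$P\subseteq N(C).\tag{6}$$
In case (ii), $D$ has positive mass and $b$ has no neighbor in $D$, so $b\notin P$. Hence $C_b\supsetneq C$ and $T(C_b)\neq\varnothing$, and $h_b$ has already been defined in step 3(c) or 3(d). The algorithm is therefore well defined, and each of its steps takes polynomial time.

**Part 1.** By transitivity of the forced order, the vertex $y$ placed in step 3(e) has no forced parent in $C$. It therefore has no unplaced forced parent. So $\hat G$ is acyclic and contains all forced arcs. The parents of a vertex in $P$ lie in $P$, and the parents of $y\notin P$ are exactly $N(C_y)$. These sets are cliques, so $\hat G$ is moral.

Let $a$ be kept and $y\in W_a$. Every vertex above $y$ is also in $W_a$. With (6), this gives $P\subseteq N(C_y)\subseteq P\cup W_a$. Hence $W_a$ is a module with parent set $P$. Each $y\in A_a\setminus P$ belongs to $W_a$, since $y\in C_y$. As $e_a\cap P=\varnothing$, the module $W_a$ retains $a$.

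**Part 2.** For a dropped item, $f_a(\hat\theta)=\hat p(y')/2>1/20$, and the other two bounds are immediate.

In step 3(c), two independent samples from $\mu$ lie in a common component of $C\setminus K$ with probability at most $1/2$. So $1/2\le\rho(K)\le1$. Since $\hat q(y,z)+\hat q(z,y)\ge1$ for all $y,z\in K$,
$$\sum_{y,z\in K}\rho(y)\rho(z)\hat q(y,z)\ge\tfrac12\rho(K)^2 .$$
The maximizer $y_0$ therefore satisfies $\sum_z\rho(z)\hat q(y_0,z)\ge\rho(K)/2$. By (5) and (6), every available vertex has $\hat p\le1/10$. Hence
$$h(\hat\theta)\ge\tfrac12\,\rho(K)\big(\tfrac12-\tfrac1{10}\big)\ge\tfrac1{10}.$$
Also, $h\le1/2$ on $\Theta$ and $\|\nabla h\|_1\le1$. Step 3(d) copies an earlier function, so it preserves all three bounds. The placed vertex $y$ is available, and thus $f_y(\hat\theta)\ge\frac1{10}-\frac1{20}=\frac1{20}$. Finally, $f_y\le1/2$ on $\Theta$ and $\|\nabla f_y\|_2\le\|\nabla f_y\|_1\le3/2$.

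**Part 3.** Write $\theta_G=(q,p)$ and $B=X\cup\mathrm{Pa}(X)$. Since $X$ is heavy, $\mathrm{Pa}(X)\subseteq P_G$.

*Dropped items.* Let $y,y'$ be the vertices chosen for a dropped item $a$, and suppose $f_a(\theta_G)\ne0$. Then $y'\in P_G$, so $y\in P_G=\mathrm{Pa}(X_G)$ by Lemma 10(3). If $y\in e_a$, then $e_a\not\subseteq X_G$. If $y$ has a non-neighbor in $A_a\setminus\{y\}$, then $A_a\not\subseteq X_G\cup P_G$ by Lemma 10(1). In both cases $X_G$ does not retain $a$. There are at most $\eta t$ such items, so dropped items contribute at most $\eta t/2$.

*Scores outside $X$.* For $y\notin P$ with $T(C_y)\ne\varnothing$, let $\varepsilon_y$ be the fraction of $T(C_y)$ that $X$ does not retain. Let $\bar\varepsilon_y$ be the maximum of $\varepsilon_{y'}$ over $y'=y$ and all $y'$ above $y$. A retained item has $A_a\subseteq B$, so the distribution $\mu$ used for $C_y$ satisfies
$$\mu(C_y\setminus B)\le\varepsilon_y.\tag{7}$$
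We show, by induction in the order of placement, that
$$y\notin B\quad\Longrightarrow\quad h_y(\theta_G)\le\bar\varepsilon_y.\tag{8}$$
Assume $y\notin B$. The vertex $y$ equals $y_0$ or is a forced parent of $y_0$, so $y_0\notin B$ by Lemma 10(3).

In case (i), consider $z\in K\cap B$. If $z\in\mathrm{Pa}(X)$, then $p(z)=1$. If $z\in X$, then $y_0$ is neither $z$ nor a parent of $z$, so $q(y_0,z)=0$. Either way, $z$ contributes at most zero to $h_y(\theta_G)$. Hence $h_y(\theta_G)\le\frac12\rho(K\setminus B)$. A shortest path in $C_y$ is chordless in $H$. By Lemma 10(2), $\kappa(v,v')\notin B$ therefore requires $v\notin B$ or $v'\notin B$. By (7), $\rho(K\setminus B)\le2\varepsilon_y$, which proves (8).

In case (ii), we have $h_y=h_b$. If $b\notin B$, induction gives $h_y(\theta_G)\le\bar\varepsilon_b\le\bar\varepsilon_y$. If $b\in B$, then $D\cap B=\varnothing$ by Lemma 10(2), because $y_0\notin B$ lies on a chordless path from $b$ to each vertex of $D$. Then (7) gives $\varepsilon_y>1/2\ge h_y(\theta_G)$. This completes the induction.

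Now let $a$ be kept, and set $\lambda_a=\max_{y\in W_a}\varepsilon_y$. Consider $y\in W_a\setminus X$. If $y\in\mathrm{Pa}(X)$, then $p(y)=1$ and $f_y(\theta_G)\le0$. Otherwise $y\notin B$, and (8) gives $f_y(\theta_G)\le\bar\varepsilon_y\le\lambda_a$. So $a$ contributes at most $\min(\lambda_a,1/2)$.

*Summing.* We use the standard maximal inequality for nested families. Fix $\tau>0$. Among the vertices $y$ with $\varepsilon_y>\tau$, take those with no other such vertex above them. Their sets $T(C_y)$ are disjoint and contain every item with $\lambda_a>\tau$. More than a $\tau$ fraction of each set is not retained by $X$, while at most $\eta t$ items in total are not retained. Thus at most $\eta t/\tau$ items have $\lambda_a>\tau$, and
$$\sum_{a\text{ kept}}\min(\lambda_a,\tfrac12)\le t\int_0^{1/2}\min\Big(1,\frac\eta\tau\Big)\,d\tau=\eta t\,(1+\ln500)<0.0073\,t .$$
Adding $\eta t/2=0.0005\,t$ for the dropped items proves part 3. $\square$

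## Appendix C: Remaining Proof for Relation Search

### C.1 Proof for Lemma 7

By Lemma 3(1) and 3(2), the chosen orientations together with the forced arcs form a DAG $G\in\mathcal V\subseteq\mathcal V_0$. Each $W\in\mathcal W$ is a module of $G$, because its bucket is one.

Let $W$ retain the item $a=(u,v,s)$. The edge $\{u,s\}$ is free, so some $G^{+}\in\mathcal V$ contains $u\to s$. The question is open, so in some $G^{-}\in\mathcal V$ every vertex of $S_{uv}$ is a parent of $u$. By Lemma 3(2), replacing $G[W]$ by $G^{+}[W]$ or by $G^{-}[W]$ gives a DAG in $\mathcal V$.

By Lemma 4, the first of these DAGs answers "yes". In the second, each vertex of $S_{uv}$ is a parent of $u$: it is a forced parent, or it lies in $A_a\cap W$ and is oriented as in $G^-$, or it lies in $A_a\setminus W\subseteq\mathrm{Pa}(W)$. So the second DAG answers "no".

Both DAGs agree with $G$ on every edge not contained in $W$. Consequently, when the truth is $G$ and a policy starts from $\mathcal V_0$, the question $(u,v)$ stays open until some intervention splits $W$.

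Take any policy of finite expected cost that leaves no question open when the truth is $G$. Let $x_i$ be the expected number of times it uses action $i$. Each intervention is drawn afresh after its action is chosen, so the expected number of interventions that split $W$ is $\sum_ic_i(W)x_i$. This number is at least one. Thus $x$ is feasible for $\mathrm{LP}(\mathcal W)$, and its objective value is the expected cost of the policy. It follows that $\mathrm{LP}(\mathcal W)\le\nu(G,Q)\le\nu^{\max}$. $\square$
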